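\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\sg}{^{\langle\alpha-1\rangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof and a correction of the asymptotic relation between the
cross-dependence measures for bidimensional AR(1) model with $\alpha$-stable noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the bidimensional AR(1) model with symmetric $\alpha$-stable
noise, $1<\alpha<2$, whose coefficient matrix has real eigenvalues of modulus less
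than $1$. A theorem of Grzesiek and Wy{\l}oma\'nska states that the ratio of the
cross-codifference to the cross-covariation tends to $\alpha$ as the lag tends to
$-\infty$, and to $0$ as it tends to $+\infty$. Their argument needs the leading
constants of the cross-covariation to be nonzero. Under this condition we obtain
both limits in a few lines from the differentiability and homogeneity of one
function. A short supplement covers vanishing constants outside an explicit range
of eigenvalues. For every pair of eigenvalues in that range we give a model in
which the corresponding limit fails although the cross-covariation is nonzero.
\end{abstract}

\noindent\emph{Mathematics Subject Classification:} Primary 62M10; Secondary 60G52.

\section{Introduction}

Autoregressive models with $\alpha$-stable noise are a standard tool for data with
heavy tails. For $\alpha<2$ they have infinite variance, so the covariance is
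usually replaced by the codifference or the covariation, see \cite{ST}. Applied to
two components of a multidimensional series observed at different times, these
measures are called the cross-codifference and the cross-covariation, see
\cite{GTW,GW}.

The ratio of the two measures at large lags was studied for one-dimensional ARMA
models in \cite{Now} and for periodic models in \cite{NW}. For the bidimensional
AR(1) model with real eigenvalues and $1<\alpha<2$, Grzesiek and Wy{\l}oma\'nska
\cite[Theorem 4.3]{GW} state that the ratio tends to $\alpha$ in one time direction
and to $0$ in the other, provided that the cross-covariation is nonzero. Their
proof, the only one known to us, writes each measure as a series of integrals
involving the entries of the powers of the coefficient matrix. It then constructs
majorants and moves the limit through the sum and through the integral, separately
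for the two measures and for distinct and equal eigenvalues.

In this paper, we keep the stationary law unexpanded. Both measures are expressed
through the single function $N(\theta)=-\log\E\exp\{i\ip{\theta}{\mathbf X(0)}\}$.
The first limit then expresses the differentiability of $N$, and the second follows
from the homogeneity of its gradient. This recovers the asymptotic formulas of
\cite{GW} together with the theorem drawn from them, and no majorants have to be
constructed.

One qualification is necessary. The last step in \cite{GW} divides two asymptotic
formulas, so it requires the \emph{leading constant} of the cross-covariation to be
nonzero. If only the cross-covariation itself is assumed to be nonzero, both limits
can fail. We prove them whenever the leading constant is nonzero. We also prove
them when it vanishes, except for an explicit range of eigenvalues, and we give a
counterexample for every pair of eigenvalues in that range.

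Several ingredients are known. The description of the covariation as a derivative
is classical \cite[Section 2.7]{ST}. The scalar prototype of our expansion is the
limit $(1+|x|^\alpha-|1-x|^\alpha)/x\to\alpha$ as $x\to0$, which is used in
\cite{NW} and, under the integral sign, in \cite{GW}. The cancellation of the
recent noise terms in the cross-codifference appears in \cite[Theorem 2.1]{GTW}.
Our formula for the cross-covariation at negative lags is a Yule--Walker relation
of the kind used in \cite{Gal,Giri}. We prove these facts in the form needed here.

Section \ref{model} introduces the model and the function $N$. In Section
\ref{measures} we express the cross-dependence measures through $N$, and in Section
\ref{ratio} we deduce the limits. Section \ref{example} gives the counterexamples
and Section \ref{concl} summarizes the results. Vanishing leading constants are
treated in Appendix A.

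\section{Bidimensional AR(1) model with $\alpha$-stable noise}\label{model}

Throughout, $1<\alpha<2$. We write $x\sg=|x|^{\alpha-1}\operatorname{sign}(x)$, and
we denote by $e_1,e_2$ the standard basis and by $S_2$ the unit circle of $\R^2$.
A random vector $\mathbf V$ in $\R^2$ is symmetric $\alpha$-stable (S$\alpha$S) if
and only if its \emph{exponent} has the form
\begin{equation}\label{exponent}
N_{\mathbf V}(\theta):=-\log\E\exp\{i\ip{\theta}{\mathbf V}\}
=\int_{S_2}|\ip{\theta}{s}|^\alpha\,\Gamma_{\mathbf V}(ds)
\end{equation}
for a finite symmetric measure $\Gamma_{\mathbf V}$. This measure is unique and is
called the spectral measure \cite[Section 2.4]{ST}. The function $|x|^\alpha$ has
the continuous derivative $\alpha x\sg$ and $S_2$ is compact. By the Leibniz rule,
$N_{\mathbf V}$ is therefore continuously differentiable, with
\begin{equation}\label{gradient}
\nabla N_{\mathbf V}(\theta)=\alpha\int_{S_2}s\,\ip{\theta}{s}\sg\,\Gamma_{\mathbf V}(ds).
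\end{equation}

\begin{definition}
Let $\Theta$ be a real $2\times2$ matrix and let $\mathbf Z(t)$, $t\in\Z$, be
independent S$\alpha$S vectors with a common spectral measure $\Gamma$. The
\emph{bidimensional AR(1) model with $\alpha$-stable noise} is the equation
\begin{equation}\label{ar}
\mathbf X(t)=\Theta\mathbf X(t-1)+\mathbf Z(t),\qquad \mathbf X(t)=(X_1(t),X_2(t)).
\end{equation}
\end{definition}

As in \cite{GW}, the eigenvalues of $\Theta$ are assumed to be real and of modulus
less than $1$. We label them so that $|\lambda_2|\le|\lambda_1|<1$, and we study
the bounded solution
\begin{equation}\label{solution}
\mathbf X(t)=\sum_{j=0}^{\infty}\Theta^j\mathbf Z(t-j).
\end{equation}
It is stationary and $\mathbf X(t)$ is S$\alpha$S. Indeed, exponents of independent
vectors add, so the spectral measure $\Lambda$ of $\mathbf X(t)$ is the sum over
$j$ of the images of $|\Theta^js|^\alpha\Gamma(ds)$ under
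$s\mapsto\Theta^js/|\Theta^js|$. It is finite because
$\sum_j\|\Theta^j\|^\alpha<\infty$. We put
\[
N=N_{\mathbf X(0)},\qquad G=\alpha^{-1}\nabla N .
\]
By Eqs.~\eqref{exponent} and \eqref{gradient}, $G$ is continuous and, for $c\in\R$,
\begin{equation}\label{homog}
N(c\theta)=|c|^\alpha N(\theta),\qquad G(c\theta)=c\sg G(\theta).
\end{equation}

\section{Measures of dependence for bidimensional AR(1) model}\label{measures}

Let $\mathbf V=(V_1,V_2)$ be an S$\alpha$S vector. We use the standard definitions
from \cite{ST}.

\begin{definition}
The \emph{codifference} of $V_1$ and $V_2$ is
\[
\CD(V_1,V_2)=\log\E e^{i(V_1-V_2)}-\log\E e^{iV_1}-\log\E e^{-iV_2}.
\]
\end{definition}

\begin{definition}
The \emph{covariation} of $V_1$ on $V_2$ is
\[
\CV(V_1,V_2)=\int_{S_2}s_1s_2\sg\,\Gamma_{\mathbf V}(ds).
\]
\end{definition}

In terms of the exponent, Eqs.~\eqref{exponent} and \eqref{gradient} give
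\begin{equation}\label{both}
\CD(V_1,V_2)=N_{\mathbf V}(1,0)+N_{\mathbf V}(0,1)-N_{\mathbf V}(1,-1),\qquad
\CV(V_1,V_2)=\alpha^{-1}\partial_1N_{\mathbf V}(0,1).
\end{equation}
For the process \eqref{solution} and $k\in\Z$ we abbreviate
\[
\CD(k)=\CD(X_1(t),X_2(t+k)),\qquad \CV(k)=\CV(X_1(t),X_2(t+k)).
\]
By stationarity these numbers do not depend on $t$.

\begin{lemma}\label{formulas}
Let $h\ge0$ and let $u_h$ and $v_h$ be the first and the second row of $\Theta^h$.
Then
\begin{align*}
\CD(-h)&=N(u_h)+N(e_2)-N(e_2-u_h), & \CV(-h)&=\ip{G(e_2)}{u_h},\\
\CD(h)&=N(v_h)+N(e_1)-N(e_1-v_h), & \CV(h)&=\ip{G(v_h)}{e_1}.
\end{align*}
\end{lemma}

\begin{proof}
By Eq.~\eqref{solution}, $\mathbf X(t)-\Theta^h\mathbf X(t-h)$ is an S$\alpha$S
vector independent of $\mathbf X(t-h)$. Hence the pairs $(X_1(t),X_2(t-h))$ and
$(X_1(t),X_2(t+h))$ are S$\alpha$S with the respective exponents
\[
N(\theta_1u_h+\theta_2e_2)+\sigma_h|\theta_1|^\alpha
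\qquad\text{and}\qquad
N(\theta_1e_1+\theta_2v_h)+\tau_h|\theta_2|^\alpha,
\]
for some $\sigma_h,\tau_h\ge0$. Substitute them into Eq.~\eqref{both}. The terms
with $\sigma_h$ and $\tau_h$ contribute zero to both measures, and the remaining
terms give the claim.
\end{proof}

\section{The asymptotic behavior of the ratio of codifference and covariation}
\label{ratio}

If $\lambda_1=0$, then $\Theta^2=0$ and $\CV(\pm h)=0$ for $h\ge2$, so there is no
ratio to study. Let $\lambda_1\ne0$. For $h\ge1$ we have
\begin{equation}\label{powers}
\Theta^h=c_h(P+\varepsilon_hQ),\qquad 0\ne c_h\to0,\quad \varepsilon_h\to0,
\end{equation}
with the entries of Table \ref{cases}. This is the usual formula for the powers of
a $2\times2$ matrix \cite{Wil}, and it follows by induction from
$(\Theta-\lambda_1I)(\Theta-\lambda_2I)=0$. When $\lambda_1=-\lambda_2$, we let $h$
run through even and odd numbers separately.

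\begin{table}[ht]
\centering
\caption{The terms of Eq.~\eqref{powers}.}\label{cases}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}\hline
 & $c_h$ & $P$ & $\varepsilon_h$ & $Q$\\ \hline\hline
$|\lambda_1|>|\lambda_2|$ & $\lambda_1^h$ & $(\Theta-\lambda_2I)/(\lambda_1-\lambda_2)$
 & $(\lambda_2/\lambda_1)^h$ & $I-P$\\ \hline
$\lambda_1=\lambda_2$ & $h\lambda_1^h$ & $\Theta/\lambda_1-I$ & $1/h$ & $I$\\ \hline
$\lambda_1=-\lambda_2$, $h$ even & $\lambda_1^h$ & $I$ & $0$ & $0$\\ \hline
$\lambda_1=-\lambda_2$, $h$ odd & $\lambda_1^h$ & $\Theta/\lambda_1$ & $0$ & $0$\\ \hline
\end{tabular}
\end{table}

Let $p_1,p_2$ be the rows of $P$, so that $u_h/c_h\to p_1$ and $v_h/c_h\to p_2$.
The \emph{leading constants} of the cross-covariation are
\[
K_-=\ip{G(e_2)}{p_1},\qquad K_+=\ip{G(p_2)}{e_1}.
\]

\begin{lemma}\label{asymptotics}
As $h\to+\infty$,
\begin{align*}
\text{\rm a)}\quad&\frac{\CD(-h)}{c_h}\to\alpha K_-, &
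&\frac{\CV(-h)}{c_h}\to K_-,\\
\text{\rm b)}\quad&\frac{\CD(h)}{c_h}\to\alpha\ip{G(e_1)}{p_2}, &
&\frac{\CV(h)}{c_h\sg}\to K_+ .
\end{align*}
\end{lemma}

\begin{proof}
The function $N$ is differentiable and $N(w)=O(|w|^\alpha)=o(|w|)$ as $w\to0$.
Hence, for fixed $e\in\R^2$,
\begin{equation}\label{expansion}
N(w)+N(e)-N(e-w)=\alpha\ip{G(e)}{w}+o(|w|).
\end{equation}
Take $(e,w)=(e_2,u_h)$ or $(e_1,v_h)$ and divide by $c_h$. By Lemma
\ref{formulas}, this gives the two limits for the codifference. The same lemma and
Eq.~\eqref{homog} give
\begin{equation}\label{exact}
\frac{\CV(-h)}{c_h}=\ip{G(e_2)}{u_h/c_h},\qquad
\frac{\CV(h)}{c_h\sg}=\ip{G(v_h/c_h)}{e_1},
\end{equation}
and the other two limits follow because $G$ is continuous.
\end{proof}

In the theorem below, each limit is taken along those $h$ for which the denominator
is nonzero, and we assume that there are infinitely many such $h$.

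\begin{theorem}\label{main}
Let $1<\alpha<2$ and let $\{\mathbf X(t)\}$ be the process \eqref{solution}, where
$\Theta$ has real eigenvalues with $|\lambda_2|\le|\lambda_1|<1$. Then for every
$t\in\Z$ the following statements hold.
\begin{enumerate}
\item[\rm a)] We have
\[
\lim_{h\to+\infty}\frac{\CD(X_1(t),X_2(t-h))}{\CV(X_1(t),X_2(t-h))}=\alpha,
\]
except possibly when $K_-=0$, $p_1\ne0$ and $0<|\lambda_2|\le|\lambda_1|^{\alpha}$
hold simultaneously.
\item[\rm b)] We have
\[
\lim_{h\to+\infty}\frac{\CD(X_1(t),X_2(t+h))}{\CV(X_1(t),X_2(t+h))}=0,
\]
except possibly when $K_+=0$, $p_2\ne0$ and $0<|\lambda_2|\le|\lambda_1|^{3-\alpha}$
hold simultaneously.
\end{enumerate}
\end{theorem}

\begin{proof}
If $K_-\ne0$, part a) is the quotient of the two limits in Lemma
\ref{asymptotics}\,a). If $K_+\ne0$, Lemma \ref{asymptotics}\,b) gives
$\CD(h)/\CV(h)=O(|c_h|^{2-\alpha})\to0$. The additional cases, in which the leading
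constant vanishes, are proved in Appendix A.
\end{proof}

\begin{remark}
Lemma \ref{asymptotics} and Eq.~\eqref{exact} give the formulas of
\cite[Lemmas 4.1 and 4.2]{GW}. In Cases I--V of that paper, $K_-$ equals $D_1$,
$D_2$, $D_3$, $D_1+D_2$, $D_1-D_2$, and $K_+$ equals $D_7,\dots,D_{11}$,
respectively. The theorem of \cite{GW} is obtained there by dividing these
formulas, which requires $K_-\ne0$ in a) and $K_+\ne0$ in b). Thus everything that
this division establishes has been proved above without Appendix A. The exceptions
in Theorem \ref{main} do not appear in the statement in \cite{GW}, but the next
section shows that they cannot be omitted.
\end{remark}

\section{Example}\label{example}

Fix $1<\alpha<2$, real numbers $\lambda_1,\lambda_2$ with
$0<|\lambda_2|<|\lambda_1|<1$, and $m>0$. Let $\{\mathbf Y(t)\}$ be the process
\eqref{solution} with the matrix $\operatorname{diag}(\lambda_1,\lambda_2)$ and with
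the noise exponent $|\theta_1+2\theta_2|^\alpha+m|\theta_1-\theta_2|^\alpha$. The
spectral measure of this noise has four atoms. The exponent of $\mathbf Y(t)$ is
\[
M(\theta)=\sum_{j=0}^\infty\Big(|\lambda_1^j\theta_1+2\lambda_2^j\theta_2|^\alpha
+m|\lambda_1^j\theta_1-\lambda_2^j\theta_2|^\alpha\Big),
\]
and therefore
\begin{equation}\label{partials}
\partial_1M(e_2)=\frac{\alpha(2^{\alpha-1}-m)}{1-\lambda_1\lambda_2\sg},\qquad
\partial_2M(e_2)=\alpha M(e_2)>0 .
\end{equation}
For an invertible matrix $T$, the process $\mathbf X=T\mathbf Y$ is again of the
form \eqref{solution}, with the same eigenvalues and with
$N(\theta)=M(T^{\top}\theta)$. We put $w_h=(\lambda_1^h,\lambda_2^h)$. We also use
the inequality
\begin{equation}\label{holder}
|x\sg-y\sg|\le2|x-y|^{\alpha-1},\qquad x,y\in\R.
\end{equation}
For $xy\ge0$ it follows from the subadditivity of $x^{\alpha-1}$ on $[0,\infty)$,
and for $xy<0$ from $|x|,|y|\le|x-y|$.

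\medskip
\noindent a) Take $m=2^{\alpha-1}$ and $\mathbf X=(Y_1+Y_2,\,Y_2)$. Then
$T^\top u_h=w_h$ and $T^\top e_2=e_2$. Lemma \ref{formulas} and
Eq.~\eqref{partials} give, for all $h\ge0$,
\[
\CV(-h)=M(e_2)\lambda_2^h\ne0,\qquad \CD(-h)-\alpha\CV(-h)=M(w_h)-B_h,
\]
where $B_h=M(e_2-w_h)-M(e_2)+\ip{\nabla M(e_2)}{w_h}$. With
$b(x,y)=|y-x|^\alpha-|y|^\alpha+\alpha xy\sg$ we have
\[
B_h=\sum_{j=0}^\infty\Big(b(\lambda_1^{h+j}+2\lambda_2^{h+j},\,2\lambda_2^j)
+m\,b(\lambda_1^{h+j}-\lambda_2^{h+j},\,-\lambda_2^j)\Big).
\]
For fixed $y\ne0$, $b(x,y)=O(x^2)$ as $x\to0$. Moreover,
$|b(x,y)|\le2\alpha|x|^\alpha$ by Eq.~\eqref{holder} and the mean value theorem.
After division by $|\lambda_1|^{\alpha h}$, the $j$-th term therefore tends to $0$
and is bounded by a fixed multiple of $|\lambda_1|^{\alpha j}$. Hence
$B_h=o(|\lambda_1|^{\alpha h})$. Since $M(w_h)/|\lambda_1|^{\alpha h}\to M(e_1)>0$,
we obtain
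\[
\left|\frac{\CD(-h)}{\CV(-h)}-\alpha\right|\sim
\frac{M(e_1)}{M(e_2)}\left(\frac{|\lambda_1|^\alpha}{|\lambda_2|}\right)^h .
\]
So the limit in a) fails whenever $|\lambda_2|\le|\lambda_1|^\alpha$.

\medskip
\noindent b) Take $m=2$ and $\mathbf X=(Y_2,\,Y_1+Y_2)$. Then $T^\top v_h=w_h$ and
$T^\top e_1=e_2$. By Lemma \ref{asymptotics} and Eq.~\eqref{partials},
$\CD(h)/\lambda_1^h\to\partial_1M(e_2)\ne0$. Lemma \ref{formulas} gives
\[
\CV(h)=\alpha^{-1}\partial_2M(w_h)
=2\sum_{j=0}^\infty\lambda_2^j\,(\lambda_1^{h+j})\sg\,
\varphi\big((\lambda_2/\lambda_1)^{h+j}\big),
\]
where $\varphi(x)=(1+2x)\sg-(1-x)\sg$. The function $\varphi$ is continuous,
strictly increasing and differentiable at $0$, and $\varphi(0)=0$. Thus
$\varphi(x)/x$ is positive and bounded for $0<|x|\le1$. Every term of the series has
the sign of $\lambda_2^h$, so $\CV(h)\ne0$ for all $h\ge0$, and
$\CV(h)=O(|\lambda_1|^{(\alpha-2)h}|\lambda_2|^h)$. Consequently, for some $C>0$ and
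all large $h$,
\[
\left|\frac{\CD(h)}{\CV(h)}\right|\ge
C\left(\frac{|\lambda_1|^{3-\alpha}}{|\lambda_2|}\right)^h .
\]
So the limit in b) fails whenever $|\lambda_2|\le|\lambda_1|^{3-\alpha}$.

\medskip
For instance, if $\alpha=3/2$, $\lambda_1=1/2$ and $\lambda_2=1/4$, then in each of
the two models the modulus of the ratio grows at least like $2^{h/2}$.

\section{Conclusions}\label{concl}

For the bidimensional AR(1) model with real eigenvalues of modulus less than $1$
and $1<\alpha<2$, both cross-dependence measures are read off from the exponent of
the stationary law and its gradient. When the leading constants are nonzero, the
limits $\alpha$ and $0$ follow from a first-order expansion and homogeneity.

Theorem \ref{main} and Section \ref{example} also determine for which eigenvalues it
is enough to assume that the cross-covariation is nonzero. Under that assumption
alone, the limit $\alpha$ holds for all models with given eigenvalues if and only if
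$\lambda_2=0$ or $|\lambda_2|>|\lambda_1|^{\alpha}$. The same is true of the limit
$0$ with the exponent $3-\alpha$ in place of $\alpha$. We have not classified the
individual models inside the two exceptional sets.

\section*{Appendix A: Proof of Theorem \ref{main} for a vanishing leading constant}

Assume $K_-=0$ in part a) and $K_+=0$ in part b). Write the relevant row of
$\Theta^h$, that is $u_h$ or $v_h$, as $c_h(p+\varepsilon_hq)$, where $p$ and $q$
are the corresponding rows of $P$ and $Q$.

If $\lambda_2=0$ or $\lambda_1=-\lambda_2$, then $\varepsilon_h=0$. By
Eq.~\eqref{exact} the covariation vanishes at all lags under consideration, and
there is nothing to prove. In the other cases $\varepsilon_h\ne0$. If $p=0$, the row
equals $c_h\varepsilon_hq$, and the proof of Lemma \ref{asymptotics} applies to it
with $c_h\varepsilon_h$ and $q$ in place of $c_h$ and $p$. By Eq.~\eqref{exact} the
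normalized covariation is then equal to the new leading constant. This constant is
therefore nonzero, and we conclude as in Section \ref{ratio}.

Let now $p\ne0$. Put $\gamma=\alpha$ in a) and $\gamma=3-\alpha$ in b), so that
$\gamma>1$. Outside the exceptional set, it remains to consider
$\lambda_1=\lambda_2$ and $|\lambda_1|^\gamma<|\lambda_2|<|\lambda_1|$. In both cases
\begin{equation}\label{small}
|c_h|^{\gamma-1}/|\varepsilon_h|\to0,
\end{equation}
because this quotient equals $h^\gamma|\lambda_1|^{(\gamma-1)h}$ in the first case
and $(|\lambda_1|^\gamma/|\lambda_2|)^h$ in the second.

\medskip
\noindent a) By Eqs.~\eqref{gradient} and \eqref{holder}, $G$ is H\"older continuous
of order $\alpha-1$. The mean value theorem then improves the remainder in
Eq.~\eqref{expansion} to $O(|w|^\alpha)$, so
$\CD(-h)-\alpha\CV(-h)=O(|c_h|^\alpha)$. Since $K_-=0$, we have
$\CV(-h)=c_h\varepsilon_h\ip{G(e_2)}{q}$, and the last factor is nonzero because the
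covariation does not vanish identically. Hence
\[
\frac{\CD(-h)}{\CV(-h)}-\alpha=O\big(|c_h|^{\alpha-1}/|\varepsilon_h|\big),
\]
which tends to $0$ by Eq.~\eqref{small}.

\medskip
\noindent b) Let
\[
g(\theta)=\ip{G(\theta)}{e_1}=\int_{S_2}s_1\ip{\theta}{s}\sg\Lambda(ds),
\qquad\text{so that}\qquad \CV(h)=c_h\sg g(p+\varepsilon_hq).
\]
As $g$ is not identically zero, $\Lambda\{s_1\ne0\}>0$, and so $g(e_1)>0$. On the
other hand, $g(p)=K_+=0$ and $p\ne0$. Thus $p$ and $e_1$ are linearly independent,
and we can write $q=\beta p+\delta e_1$. With $z_h=(1+\beta\varepsilon_h)p$ we have
\[
p+\varepsilon_hq=z_h+\delta\varepsilon_he_1,\qquad g(z_h)=0 .
\]
In particular $\delta\ne0$, since otherwise $\CV(h)=0$ for all $h\ge1$.

The numbers $y=\ip{z_h}{s}$ and $x=y+\delta\varepsilon_hs_1$ lie in an interval
$[-R,R]$ that does not depend on $h$ or $s\in S_2$. On this interval the signed
power has slope at least $\kappa=(\alpha-1)R^{\alpha-2}$, that is,
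\[
(x-y)(x\sg-y\sg)\ge\kappa(x-y)^2 .
\]
Integrating with respect to $\Lambda$ and using $g(z_h)=0$, we get
\[
\delta\varepsilon_h\,g(p+\varepsilon_hq)\ge
\kappa\,\delta^2\varepsilon_h^2\int_{S_2}s_1^2\,\Lambda(ds).
\]
Therefore $|\CV(h)|\ge C|c_h|^{\alpha-1}|\varepsilon_h|$ for some $C>0$. Since
$\CD(h)=O(|c_h|)$ by Lemma \ref{asymptotics}, the ratio $\CD(h)/\CV(h)$ is
$O(|c_h|^{2-\alpha}/|\varepsilon_h|)$, which tends to $0$ by Eq.~\eqref{small}. \qed

\begin{thebibliography}{9}

\bibitem{Gal}
C.~M. Gallagher.
A method for fitting stable autoregressive models using the autocovariation function.
\emph{Statistics \& Probability Letters}, 53:381--390, 2001.

\bibitem{Giri}
P.~Giri, A.~Grzesiek, W.~\.Zu{\l}awi\'nski, S.~Sundar, and A.~Wy{\l}oma\'nska.
The modified Yule-Walker method for multidimensional infinite-variance periodic
autoregressive model of order 1. arXiv:2308.11293.

\bibitem{GTW}
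A.~Grzesiek, M.~Teuerle, and A.~Wy{\l}oma\'nska.
Cross-codifference for bidimensional VAR(1) models with infinite variance.
arXiv:1902.02142.

\bibitem{GW}
A.~Grzesiek and A.~Wy{\l}oma\'nska.
Asymptotic behavior of the cross-dependence measures for bidimensional AR(1) model
with $\alpha$-stable noise.
\emph{Banach Center Publications}, 122:133--157, 2020.
Statements and numbering are cited from the version arXiv:1911.10894.

\bibitem{Now}
J.~Nowicka.
Asymptotic behavior of the covariation and the codifference for ARMA models with
stable innovations.
\emph{Communications in Statistics. Stochastic Models}, 13(4):673--685, 1997.

\bibitem{NW}
J.~Nowicka-Zagrajek and A.~Wy{\l}oma\'nska.
The dependence structure for PARMA models with $\alpha$-stable innovations.
\emph{Acta Physica Polonica B}, 37(11):3071--3081, 2006.

\bibitem{ST}
G.~Samorodnitsky and M.~S. Taqqu.
\emph{Stable Non-Gaussian Random Processes: Stochastic Models with Infinite Variance}.
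Chapman \& Hall, New York, 1994.

\bibitem{Wil}
K.~S. Williams.
The $n$th power of a $2\times2$ matrix.
\emph{Mathematics Magazine}, 65(5):336, 1992.

\end{thebibliography}
\end{document}
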